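\documentclass[onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\SNR}{\mathsf{SNR}}

\begin{document}
\title{Few-Shot Analog Coding over an Unknown Channel Matrix: The Optimal Exponent for Open Channel Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the transmission of one uniform source symbol in a single block of $N$ real inputs to the Gaussian channel $Y=HX+\sigma Z$. The receiver knows $H$ and $\sigma$. The deterministic encoder knows only that $H$ lies in a class $\cH$ of $r\times N$ matrices of rank $r$. Shannon's bound limits the exponent of the mean-squared error to $r$. For every open class $\cH$, we prove that the best exponent one encoder can guarantee, uniformly on compact subsets of $\cH$, is exactly $\max\{r/4,d(\cH)\}$. Here $d(\cH)$ is the growth exponent of the largest constellations that keep a minimum distance on all channels of the class. This exponent is attained up to a polylogarithmic factor in the distortion. In particular, if $r<N$ and $H$ is otherwise arbitrary, exactly one quarter of Shannon's exponent survives. On an open class, all of it survives if and only if a fixed linear precoder makes every channel invertible. For full-rank quasi-static multi-antenna channels, in the limit of a vanishing but otherwise arbitrary linear model error, we find the exponent in closed form for all numbers of antennas and channel uses.
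\end{abstract}

\section{Introduction}
Consider a transmitter that has to report a real number over a linear Gaussian channel whose state it does not know. The state has two parts: the noise level, and the matrix through which the transmitted vector is observed. The cost of not knowing them depends on the length of the code.

For \emph{long codes}, an unknown matrix of rank $r$ costs little. An isotropic Gaussian input carries $\frac r2\log\SNR+O(1)$ bits per use on every member of a compact class of such matrices, and one code achieves this rate on all of them~\cite{root}. Layered long codes for sending a source over fading matrices are analyzed in~\cite{gunduz,bhattad}, and block source-channel codes for unknown channels in~\cite{mahmood}.

For \emph{few-shot codes}, a single source symbol is mapped directly to a handful of channel inputs. This is the regime of channel state feedback, remote control and sensor reporting. Here the case of an unknown noise level is well studied. With $N$ uses of an additive white Gaussian noise (AWGN) channel, the distortion cannot decay faster than $\SNR^{-N}$. After the work of Santhi and Vardy~\cite{santhi}, Taherzadeh and Khandani~\cite{taher} attained this exponent with one mapping for all $\SNR$. Maddah-Ali and Mohajer~\cite{mm} then reduced the gap in the logarithm of the distortion to $O(\log\log\SNR)$, using a progressive expansion with shielded digits.

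These schemes rely on the receiver observing every transmitted dimension. That fails when the receiver has fewer antennas than the transmitter, or has to project out an interferer. The receiver then sees only $r$ of the $N$ dimensions, and a transmitter without channel state information does not know which ones. This paper asks how much of the exponent $r$ a few-shot code can keep when it is agnostic to the matrix as well as to the noise level.

We answer this question for one uniform source symbol and every open class $\cH$ of matrices. The optimal worst-case exponent is
\[
E(\cH)=\max\{r/4,\ d(\cH)\},
\]
where $d(\cH)$ is a packing exponent defined in Section~\ref{sec:form}. The two terms correspond to two schemes. The first never lets two codewords collide at the receiver. The second accepts collisions but keeps them rare on every channel. The converse shows that no other encoder, and in particular no combination of the two, does better. We deduce that Shannon's exponent is attainable on an open class only when a linear precoder reduces the problem to that of~\cite{mm}. We also evaluate the formula for multi-antenna channels with a small model error.

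The closest earlier work we know of is that of Taherzadeh and Poor~\cite{poor}, who give upper bounds on an outage tradeoff for a single analog code over a fading multi-antenna channel. Digital codes that are good on all matrices are studied in~\cite{tavildar,elia}, and we use the division-algebra lattices of that literature. In fractal geometry, \cite{bgs} constructs a planar measure whose projection in every direction is almost surely injective, and \cite{ss} controls all projections of random fractals at once. Our second scheme is a quantitative construction of this kind. Other borrowed ideas are credited where they appear.

\textbf{Notation.} We write $|x|$ for the Euclidean norm of a vector, $|A|$ for the Lebesgue measure of a set, $\#A$ for cardinality, and $\|H\|$ for the operator norm. Neighborhoods of matrices are taken in this norm. A dyadic scale is a number $2^{-j}$ with $j\ge0$ an integer, and dyadic cubes are half-open. Positive constants $c,C$ may change from line to line, but never depend on the noise level or the scale. Logarithms are in base $2$.

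\section{Problem Formulation}\label{sec:form}
The source $U$ is uniform on $[0,1)$. An encoder is a Borel map $f:[0,1)\to\R^N$ with $\E|f(U)|^2\le N$. No randomness is shared with the receiver, which observes
\[
Y=Hf(U)+\sigma Z .
\]
Here $H$ is a real $r\times N$ matrix of rank $r\ge1$, the noise $Z\sim\mathcal N(0,I_r)$ is independent of $U$, and $\SNR=1/\sigma^2$. The $N$ coordinates include all antennas and channel uses in the block. The receiver knows $(H,\sigma)$, so the distortion is
\[
D_f(H,\sigma)=\E\big(U-\E[U\mid Y]\big)^2 .
\]

\begin{defi}
An exponent $e\ge0$ is \emph{achievable} on a class $\cH$ if there is one encoder $f$ such that, for every compact $\cK\subseteq\cH$,
\begin{equation}\label{eq:ach}
\sup_{H\in\cK}D_f(H,\sigma)\le C_{\cK}\,\sigma^{2e}\qquad\text{for all }\sigma>0 .
\end{equation}
The supremum of the achievable exponents is denoted by $E(\cH)$.
\end{defi}

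We call $\cH$ \emph{open} if it is a nonempty open set of $r\times N$ matrices, all of rank $r$. Thus, the transmitter of an open class may know a great deal about $H$, but only to a finite precision.

\subsection{The Fundamental Limits}
Since $h(U)=0$, we have $-\frac12\log(2\pi\mathrm{e}D_f)\le I(U;Y)\le\frac r2\log(1+C\,\SNR)$. This gives Shannon's bound
\begin{equation}\label{eq:shannon}
E(\cH)\le r .
\end{equation}
Our results compare $E(\cH)$ with the following purely digital quantity.

\begin{defi}
For a nonempty compact class $\cK$, a \emph{$(\cK,\delta)$-constellation} is a set $\cC\subset[0,1)^N$ with $|H(x-x')|\ge\delta$ for all distinct $x,x'\in\cC$ and all $H\in\cK$. Let $P(\cK,\delta)$ be the largest size of such a set. The \emph{packing exponents} of $\cK$ and of an open class $\cH$ are
\[
d(\cK)=\limsup_{\delta\to0}\frac{\log P(\cK,\delta)}{\log(1/\delta)},\qquad
d(\cH)=\inf_{\cK\subset\cH\text{ compact}}d(\cK).
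\]
\end{defi}
A volume count at the receiver gives $0\le d\le r$. Replacing $[0,1)^N$ by any other cube or ball does not change $d$.

\section{The Main Results}
\begin{theorem}\label{thm:main}
For every open class $\cH$,
\[
E(\cH)=\max\{r/4,\ d(\cH)\}.
\]
Moreover, one bounded encoder satisfies, for every compact $\cK\subset\cH$ and all $\SNR\ge2$,
\begin{equation}\label{eq:polylog}
\sup_{H\in\cK}D_f(H,\sigma)\le C_\cK\,\frac{(\log\SNR)^{6r}}{\SNR^{E(\cH)}} .
\end{equation}
\end{theorem}
Achievability is proved in Sections~\ref{sec:scheme} and~\ref{sec:analysis}, and the converse in Section~\ref{sec:converse}. The remaining results are proved in Section~\ref{sec:cons}.

\begin{corollary}\label{cor:quarter}
Let $r<N$. The class of all $r\times N$ matrices of rank $r$ has $E=r/4$, and so does the class of all $r\times N$ matrices with orthonormal rows.
\end{corollary}
For example, suppose that the receiver of $N$ AWGN channel uses has to discard one direction of $\R^N$. If the encoder knows the direction, the exponent drops from $N$ to $N-1$. If it does not, the exponent drops to $(N-1)/4$.

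\begin{theorem}\label{thm:linear}
An open class $\cH$ has $E(\cH)=r$ if and only if there is an $N\times r$ matrix $B$ such that $HB$ is invertible for every $H\in\cH$.
\end{theorem}

Next, consider $T$ uses of a quasi-static channel with $n$ transmit and $q\le n$ receive antennas over $\F=\R$ or $\mathbb C$. Put $\nu=\dim_\R\F$ and fix $\Lambda\ge1$. Let $\cK_{\rm MIMO}$ consist of the maps $X\mapsto GX$, where $X\in\F^{n\times T}$ and the singular values of $G\in\F^{q\times n}$ lie in $[1/\Lambda,\Lambda]$. Viewed over $\R$, this is a compact class with $N=\nu nT$ and $r=\nu qT$. For $0<\varepsilon<1/\Lambda$, its open $\varepsilon$-neighborhood $\cK_{\rm MIMO}^\varepsilon$ is an open class. It allows every small real-linear error in the model, including drift of the gains and leakage between channel uses.

\begin{theorem}\label{thm:mimo}
For all $n\ge q\ge1$ and $T\ge1$,
\begin{equation}\label{eq:mimo}
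\lim_{\varepsilon\to0}E(\cK^\varepsilon_{\rm MIMO})=
\begin{cases}
\nu qT, & T\ge n,\\[1mm]
\nu\max\{qT/4,\ n(T-n+q)\}, & T<n .
\end{cases}
\end{equation}
Without model error, $E(\cK_{\rm MIMO})$ is at least the right-hand side of~\eqref{eq:mimo}. If $T\le n-q$, it is at most $3\nu qT/8$.
\end{theorem}
For $q<n$, the limit~\eqref{eq:mimo} equals Shannon's exponent exactly when $T\ge n$. With one receive antenna, it is a quarter of Shannon's exponent for every $T<n$. We do not determine the exponent without model error for $T<n$ in general.

\begin{remark}[{\bf Linear vs.\ nonlinear space-time codes}]
Let $\F=\R$ and $q=1$. By Theorem~\ref{thm:linear} and compactness, $E(\cK^\varepsilon_{\rm MIMO})=T$ for some $\varepsilon>0$ if and only if there is a bilinear map $\R^n\times\R^T\to\R^T$ that is nonzero whenever both arguments are nonzero. By the Hurwitz--Radon construction and Adams' theorem~\cite{adams}, this means $n\le8a+2^b$, where $T$ is an odd multiple of $2^{4a+b}$ and $0\le b\le3$. For instance, with two antennas and three uses, the optimal exponent lies strictly between $2$ and $3$ for all small $\varepsilon>0$, and it tends to $3$.
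\end{remark}

\section{Two Achievable Schemes}\label{sec:scheme}
\subsection{Preliminaries: Two Signal Sets}
We begin with three lemmas. All lemmas of the paper are proved in the Appendix. The first turns the absence of collisions into a margin that does not depend on the scale.

\begin{lemma}\label{lm:margin}
If every matrix in the closed $\kappa$-neighborhood of $\cK$ is injective on $S\subset\R^N$, then
\begin{equation}\label{eq:margin}
|H(x-x')|\ge\kappa|x-x'|\qquad\text{for all }H\in\cK\text{ and }x,x'\in S .
\end{equation}
\end{lemma}

The second turns constellations, each designed for one resolution, into a single signal set for all resolutions. Its proof follows Furstenberg's idea of magnifying a set where it is densest~\cite{furstenberg}.

\begin{lemma}\label{lm:limit}
Let $\cH$ be open with $d=d(\cH)>0$. There is a probability measure $\mu$ with compact support $S\subset\R^N$ such that:
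\begin{itemize}
\item every ball of radius $\delta$ has $\mu$-measure at most $C\delta^d$;
\item for every compact $\cK\subset\cH$, inequality~\eqref{eq:margin} holds with some $\kappa>0$.
\end{itemize}
\end{lemma}

The third concerns a tree code. Let $\rho=4^{-1/r}$, and attach a vector $\xi_w\in[-1,1]^N$ to every nonempty binary word $w$. For $w\in\{0,1\}^j$, put $x_w=\sum_{i=1}^j\rho^i\xi_{w|i}$, where $w|i$ is the prefix of length $i$. Let $a(w,w')$ be the length of the longest common prefix of $w$ and $w'$. Define the weighted number of collisions
\[
\Phi_j(H)=\sum_{w\ne w'\in\{0,1\}^j}4^{-a(w,w')}\,\mathbf 1\big\{|H(x_w-x_{w'})|\le j\rho^j\big\}.
\]

\begin{lemma}\label{lm:tree}
The vectors $\xi_w$ can be chosen so that the following holds. For every compact class $\cK$ of rank-$r$ matrices and all sufficiently large $j$, every $H\in\cK$ is within distance $\rho^j$ of a matrix $\tilde H$ with $\Phi_j(\tilde H)\le j^{r+4}$.
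\end{lemma}

Both encoders below are bounded. Scaling them to meet the power constraint only multiplies $\sigma$ by a constant, so we omit the scaling.

\subsection{A Collision-Free Scheme}
Assume $d=d(\cH)>0$, and take $\mu$ and $S$ from Lemma~\ref{lm:limit}. We first insert gaps that shield the significant digits, as in~\cite{mm}. Related maps from fractals onto cubes appear in~\cite{kmz}.

Let $g_j=2^{-j}/(8Nj^2)$ for $j\ge1$. Call a point \emph{shielded} if, for every $j\ge 1$, each of its coordinates is at distance at least $g_j$ from $2^{-j}\mathbb Z$. After a shift drawn uniformly from $[0,1)^N$, a given point fails to be shielded with probability at most $\sum_j1/(4j^2)<1/2$. Hence we can translate $\mu$ so that the compact set $S'$ of shielded points of $S$ has $\mu(S')\ge1/2$. Let $\mu'$ be $\mu$ conditioned on $S'$.

\smallskip\noindent{$\bullet$ \bf Encoding:}
To every dyadic cube $Q$ of side $2^{-j}$, $j\ge1$, assign a half-open interval $I_Q\subseteq[0,1)$ of length $\mu'(Q)$. Do this so that the intervals of each level partition $[0,1)$ and those of the children of $Q$ partition $I_Q$. A source value $u$ determines a nested sequence of cubes $Q$ with $u\in I_Q$, and $f(u)$ is the point to which they shrink. Each of these cubes meets $S'$, so $f(u)\in S'$. Being shielded, $f(u)$ lies inside each of them.

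\smallskip\noindent{$\bullet$ \bf Decoding:}
Let $j$ be the largest integer with $g_j\ge\sigma\log(1/\sigma)$. Find $\hat x\in S'$ minimizing $|Y-H\hat x|$, and let $Q$ be the cube of side $2^{-j}$ that contains it. Declare the left endpoint of $I_Q$.

\subsection{A Scheme That Tolerates Collisions}
Take the vectors $\xi_w$ from Lemma~\ref{lm:tree}. They depend only on $N$ and $r$.

\smallskip\noindent{$\bullet$ \bf Encoding:}
For $u$ with binary expansion $0.u_1u_2\ldots$, send $f(u)=\sum_{i\ge1}\rho^i\xi_{u_1\ldots u_i}$.

\smallskip\noindent{$\bullet$ \bf Decoding:}
Let $\rho^{j+1}<\sigma\le\rho^j$. Find $\hat w\in\{0,1\}^j$ minimizing $|Y-Hx_{\hat w}|$, and declare $0.\hat w$.

\begin{remark}[{\bf Where the quarter comes from}]
Suppose that a code without special structure has $L$ equally likely codewords at resolution $\sigma$. Some channel merges two of them, which causes a large error with probability about $1/L$. Chance collisions cause one with probability about $L\sigma^r$. The two balance at $L=\sigma^{-r/2}$, where both equal $\SNR^{-r/4}$. The tree code has this many codewords. It resolves twice as many source digits as its distortion reflects, because the extra digits dilute the worst collision.
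\end{remark}

\section{Performance Analysis}\label{sec:analysis}
Fix a compact $\cK\subset\cH$. It suffices to treat small $\sigma$, and all bounds below are uniform in $H\in\cK$.

\begin{prop}\label{prop:free}
The collision-free scheme has $D_f(H,\sigma)\le C\sigma^{2d}\log^{6d}(1/\sigma)$.
\end{prop}
\begin{proof}
We have $|H(\hat x-f(U))|\le2\sigma|Z|$, so~\eqref{eq:margin} gives $|\hat x-f(U)|\le2\sigma|Z|/\kappa$. If $|Z|<\frac\kappa2\log(1/\sigma)$, this distance is less than $g_j$. The decoder then finds the correct cube, and its error is at most $|I_Q|\le C2^{-jd}$. The complementary event has probability smaller than any power of $\sigma$. Finally, the choice of $j$ gives $2^{-j}\le C\sigma\log^3(1/\sigma)$.
\end{proof}

\begin{prop}\label{prop:tree}
The tree code has $D_f(H,\sigma)\le C\sigma^{r/2}\log^{r+4}(1/\sigma)$.
\end{prop}
\begin{proof}
Let $w$ consist of the first $j$ digits of $U$. Since $|f(U)-x_w|\le C\rho^j$, we have $|H(x_w-x_{\hat w})|\le2\sigma|Z|+C\rho^j$. If $|Z|\le j/4$ and $j$ is large, it follows that $|\tilde H(x_w-x_{\hat w})|\le j\rho^j$, with $\tilde H$ as in Lemma~\ref{lm:tree}. The error is at most $2^{-a(w,\hat w)}$, and each $w$ has probability $2^{-j}$. Therefore
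\[
D_f(H,\sigma)\le4^{-j}+2^{-j}\Phi_j(\tilde H)+\Pr(|Z|>j/4)\le C2^{-j}j^{r+4}.
\]
The claim follows from $2^{-j}=\rho^{jr/2}\le C\sigma^{r/2}$.
\end{proof}

Using the better of the two schemes gives the bound~\eqref{eq:polylog} with exponent $\max\{r/4,d(\cH)\}$.

\section{The Converse}\label{sec:converse}
The noise enters only through the following two-point bound, which is in the spirit of Ziv and Zakai~\cite{zz}.

\begin{lemma}\label{lm:exp}
For every encoder $f$, every $H$, and all $\sigma,\ell>0$, there is a set $W=W(H,\sigma,\ell)\subseteq[0,1)$ with $|W|\le7D_f(H,\sigma)/\ell^2$ such that
\[
u,u'\notin W\ \text{ and }\ |H(f(u)-f(u'))|\le\sigma\quad\Longrightarrow\quad|u-u'|\le\ell .
\]
\end{lemma}

Suppose, for a contradiction, that $f$ achieves an exponent $e>\max\{r/4,d(\cH)\}$ on the open class $\cH$. Then, uniformly on compact subsets of $\cH$,
\begin{equation}\label{eq:W}
|W(H,\sigma,\ell)|\le C\sigma^{2e}/\ell^2 .
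\end{equation}
Choose a compact $\cK\subset\cH$ with $d(\cK)<e$, and $\kappa>0$ such that the closed $\kappa$-neighborhood $\cK'$ of $\cK$ lies in $\cH$. Since $e\le r$ by~\eqref{eq:shannon}, we can fix numbers
\begin{equation}\label{eq:st}
\max\{r/2,\ d(\cK)\}<s<s'<t<\min\{2e,\ r\}.
\end{equation}
Let $\Omega=\{u:|f(u)|\le2\sqrt N\}$. The power constraint gives $|\Omega|\ge3/4$.

The proof has three steps. We first show that the codewords are spread out, with exponent $t$. This forces many pairs of them to collide. We then show that these collisions cannot be absorbed by a few large clusters, so that they cause more distortion than~\eqref{eq:ach} allows.

\subsection{The Codewords Are Spread Out}
\begin{prop}\label{prop:spread}
There is a set $\Omega'\subseteq\Omega$ of positive measure such that $|\Omega'\cap f^{-1}(B)|\le C\delta^t$ for every ball $B\subset\R^N$ of radius $\delta$.
\end{prop}
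\begin{proof}
Choose $\gamma>0$ with $2e-2\gamma>t$, then $d'\in(d(\cK),e)$, and then $\theta>0$ with
\begin{equation}\label{eq:theta}
\gamma-\theta>(\gamma+\theta)d'/e .
\end{equation}
Let $\sigma$ be a small dyadic scale and $\ell=\sigma^\gamma$. For a dyadic cube $Q$ of side $\sigma$, put $\Omega_Q=\Omega\cap f^{-1}(Q)$, and call $Q$ \emph{heavy} if $|\Omega_Q|\ge\sigma^t$. We claim that, for all small $\sigma$,
\begin{equation}\label{eq:heavy}
\sum_{Q\text{ heavy}}|\Omega_Q|<\sigma^\theta .
\end{equation}

Let $L=\max_{H\in\cK'}\|H\|$ and $W_H=W(H,2L\sqrt N\sigma,\ell)$. By~\eqref{eq:W}, $|W_H|\le\sigma^t/4$ for all $H\in\cK'$. Fix $H_*\in\cK$, and define the \emph{core} of a heavy cube $Q$ as $\Omega_Q\setminus W_{H_*}$. It has measure at least $\frac34|\Omega_Q|$ and, by Lemma~\ref{lm:exp}, diameter at most $\ell$.

Suppose that $u$ and $u'$ lie in cores and that $Hf(u)=Hf(u')$ for some $H\in\cK'$. Each core has larger measure than $W_H$, so we can choose $v$ in the core of $u$ and $v'$ in the core of $u'$, both outside $W_H$. Then $|H(f(v)-f(v'))|\le2L\sqrt N\sigma$. Hence $|v-v'|\le\ell$, and so
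\begin{equation}\label{eq:cores}
|u-u'|\le3\ell .
\end{equation}

Now assume that~\eqref{eq:heavy} fails. Put $\delta=\sigma^{(\gamma+\theta)/e}$, so that $|W(H_*,\delta,\ell)|\le C\sigma^{2\theta}$. The union of the cores, with this set removed, has measure at least $\sigma^\theta/2$. It therefore contains at least $\sigma^{\theta-\gamma}/12$ points at mutual distances greater than $3\ell$. By~\eqref{eq:cores}, every $H\in\cK'$ separates their codewords. By Lemma~\ref{lm:exp}, these codewords are more than $\delta/L$ apart. Lemma~\ref{lm:margin} then shows that they have minimum distance at least $\kappa\delta/L$ on every channel in $\cK$. Since $d(\cK)<d'$, we get
\[
\sigma^{\theta-\gamma}\le C\delta^{-d'}=C\sigma^{-(\gamma+\theta)d'/e}.
\]
For small $\sigma$ this contradicts~\eqref{eq:theta}, which proves~\eqref{eq:heavy}.

Finally, remove from $\Omega$ the sets $\Omega_Q$ of all heavy cubes at all dyadic scales below some $\sigma_0$. By~\eqref{eq:heavy}, the remaining set $\Omega'$ has positive measure if $\sigma_0$ is small. It satisfies $|\Omega'\cap f^{-1}(Q)|<\sigma^t$ for every dyadic cube of side $\sigma<\sigma_0$, which gives the proposition.
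\end{proof}

\subsection{Many Pairs of Codewords Collide}
Let $S$ be the support of the image under $f$ of Lebesgue measure on $\Omega'$. By Proposition~\ref{prop:spread}, a maximal $\delta$-separated subset of $S$ has at least $c\delta^{-t}$ points. If every $H\in\cK'$ were injective on $S$, Lemma~\ref{lm:margin} would give $d(\cK)\ge t$, contrary to~\eqref{eq:st}. So there are distinct $x_0,x_1\in S$ and $H_0\in\cK'$ with $H_0x_0=H_0x_1$.

Put $p=(x_1-x_0)/|x_1-x_0|^2$. Since $\cH$ is open, there is $\beta\in(0,1]$ such that the matrices $A-yp^{\mathsf T}$, with $\|A-H_0\|\le\beta$ and $y\in\R^r$, $|y|\le\beta$, form a compact subset of $\cH$. Choose disjoint balls $B_0,B_1$ centered at $x_0,x_1$, and $\beta'\in(0,\beta]$, so small that
\[
\tfrac12\le p^{\mathsf T}(x'-x)\le2,\qquad|A(x'-x)|\le\beta/2
\]
whenever $x\in B_0$, $x'\in B_1$ and $\|A-H_0\|\le\beta'$. For $i=0,1$, take a compact set $\Omega_i\subseteq\Omega'\cap f^{-1}(B_i)$ of positive measure. These two sets are disjoint, so their distance $\ell_0$ is positive.

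We choose $A$ by Kaufman's averaging argument~\cite{kaufman}. Since $s'<t$, Proposition~\ref{prop:spread} shows that $|f(u)-f(u')|^{-s'}$ is integrable on $\Omega'\times\Omega'$. Since $s'<r$, the average of $|Ax|^{-s'}$ over the ball $\|A-H_0\|\le\beta'$ is at most $C|x|^{-s'}$. So we can fix $A$ in this ball such that, with $z(u)=Af(u)$,
\begin{equation}\label{eq:energy}
\iint_{\Omega'\times\Omega'}|z(u)-z(u')|^{-s'}\,du\,du'<\infty .
\end{equation}

Write $\tau(u)=p^{\mathsf T}f(u)$ and $H_y=A-yp^{\mathsf T}$. The \emph{slope} of a pair $(u,v)\in\Omega_0\times\Omega_1$ is
\[
y(u,v)=\frac{z(v)-z(u)}{\tau(v)-\tau(u)} .
\]
It satisfies $|y(u,v)|\le\beta$, and for every $y$,
\begin{equation}\label{eq:slope}
|H_y(f(v)-f(u))|=|\tau(v)-\tau(u)|\,|y(u,v)-y|\le2|y(u,v)-y| .
\end{equation}
In particular, every pair collides on the channel indexed by its slope.

For each dyadic cube $J\subset\R^r$ that meets the ball $|y|\le\beta$, fix a point of the intersection and let $H_J$ be the corresponding channel. If $J$ has side $\sigma$, then
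\begin{equation}\label{eq:HJ}
y(u,v)\in J\quad\Longrightarrow\quad|H_J(f(v)-f(u))|\le2\sqrt r\,\sigma .
\end{equation}

\subsection{The Collisions Do Not Cluster}
For $u\in\Omega_0$ and $v\in\Omega_1$, define the sets of partners
\[
F_1(u,J)=\{v'\in\Omega_1:y(u,v')\in J\},\qquad F_0(v,J)=\{u'\in\Omega_0:y(u',v)\in J\}.
\]
Given $\Gamma\ge1$, call $(u,v)$ \emph{light} at the dyadic scale $\sigma$ if both sets have measure at most $\Gamma\sigma^s$, where $J$ is the cube of side $\sigma$ that contains $y(u,v)$. The count of triples in the next proof adapts the argument used in the theory of radial projections to transfer thin tubes from one measure to another; see~\cite{osw}.

\begin{prop}\label{prop:light}
If $\Gamma$ is large enough, the set $\cG$ of pairs that are light at all dyadic scales has positive measure.
\end{prop}
\begin{proof}
Let $\cG_\sigma$ be the set of pairs that are light at all dyadic scales in $[\sigma,1]$. It equals $\Omega_0\times\Omega_1$ as long as $\Gamma\sigma^s\ge1$. It therefore suffices to prove, for small $\sigma$, that
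\begin{equation}\label{eq:first}
|\cG_{2\sigma}\setminus\cG_\sigma|\le C\sigma^\eta,
\end{equation}
with $C$ and $\eta>0$ independent of $\Gamma$. The sum of these bounds over dyadic $\sigma<\Gamma^{-1/s}$ tends to zero as $\Gamma\to\infty$.

By symmetry, we only consider the set $\mathcal B$ of pairs in $\cG_{2\sigma}$ with $|F_0(v,J)|>\Gamma\sigma^s$. Choose $\gamma>0$ with $\eta_1=2e-2\gamma-s>0$, and let $W_J=W(H_J,4\sqrt r\sigma,\sigma^\gamma)$. For such $v$ and $J$, the bound~\eqref{eq:W} gives
\begin{equation}\label{eq:frac}
|W_J|\le C\sigma^{\eta_1}|F_0(v,J)| .
\end{equation}
For fixed $v$, the sets $F_0(v,J)$ are disjoint. Hence the pairs in $\mathcal B$ with $u\in W_J$ have total measure at most $C\sigma^{\eta_1}$.

Let $\mathcal B'$ be the rest of $\mathcal B$, and take $(u,v)\in\mathcal B'$. By~\eqref{eq:frac}, the set $F_0(v,J)\setminus W_J$ has measure at least $\Gamma\sigma^s/2$. Every $u'$ in it satisfies
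\begin{equation}\label{eq:triple}
|u-u'|\le\sigma^\gamma,\qquad
\big|z(u)-z(u')-y(u,v)\,(\tau(u)-\tau(u'))\big|\le2\sqrt r\,\sigma .
\end{equation}
The first inequality follows from~\eqref{eq:HJ} and Lemma~\ref{lm:exp}. The second is~\eqref{eq:slope} for the pair $(u',v)$ and $y=y(u,v)$, for which $H_yf(v)=H_yf(u)$.

Now fix $u$ and $u'$, and put $\delta=|z(u)-z(u')|$. We claim that
\begin{equation}\label{eq:vcount}
\big|\{v:(u,v)\in\cG_{2\sigma}\text{ and \eqref{eq:triple} holds}\}\big|\le C\Gamma(\sigma/\delta)^s .
\end{equation}
This is trivial if $\delta<4\sqrt r\sigma$. Otherwise, \eqref{eq:triple} and $|y(u,v)|\le1$ force $|\tau(u)-\tau(u')|\ge\delta/2$. The slope $y(u,v)$ is then confined to a ball of radius $4\sqrt r\sigma/\delta\le1$ that does not depend on $v$. Let $\sigma'$ be the smallest dyadic scale that is at least this radius and at least $2\sigma$. Since $\delta$ is bounded, $\sigma'\le C\sigma/\delta$. The ball meets at most $3^r$ dyadic cubes of side $\sigma'$. By lightness at scale $\sigma'$, each of them accounts for a set of $v$ of measure at most $\Gamma(\sigma')^s$. This proves~\eqref{eq:vcount}.

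Counting the triples $(u,u',v)$ in two ways, we obtain
\[
\tfrac12\Gamma\sigma^s|\mathcal B'|\le C\Gamma\sigma^s\iint_{\substack{u,u'\in\Omega_0\\|u-u'|\le\sigma^\gamma}}|z(u)-z(u')|^{-s}\,du\,du'\le C\Gamma\sigma^s\,\sigma^{\gamma(1-s/s')},
\]
where the last step uses H\"older's inequality and~\eqref{eq:energy}. The factor $\Gamma\sigma^s$ cancels, and~\eqref{eq:first} follows.
\end{proof}

We can now finish the converse. Let $J$ have side $\sigma$, and let $(u,v)\in\cG$ have its slope in $J$. Since $|u-v|\ge\ell_0$, Lemma~\ref{lm:exp} and~\eqref{eq:HJ} show that $u$ or $v$ lies in $W(H_J,2\sqrt r\sigma,\ell_0/2)$. This set has measure at most $C\sigma^{2e}$. Given that end of the pair, lightness confines the other end to a set of measure at most $\Gamma\sigma^s$. There are at most $C\sigma^{-r}$ cubes $J$, so
\[
|\cG|\le C\Gamma\,\sigma^{2e+s-r}.
\]
By~\eqref{eq:st}, $2e+s>r$, and the right-hand side tends to zero with $\sigma$. This contradicts Proposition~\ref{prop:light} and completes the proof of Theorem~\ref{thm:main}.

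\section{Linear Precoders and Multi-Antenna Channels}\label{sec:cons}
\begin{proof}[Proof of Corollary~\ref{cor:quarter}]
If $r<N$, every vector is annihilated by some matrix with orthonormal rows. So the open class of all rank-$r$ matrices has $d=0$ and $E=r/4$. Any rank-$r$ matrix factors as $H=RH'$, where $R$ is invertible and $H'$ has orthonormal rows. By applying $R^{-1}$ and adding Gaussian noise, the receiver obtains $D_f(H,\sigma)\le D_f(H',\|R^{-1}\|\sigma)$. Hence the two classes have the same exponent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
If $B$ exists, then $|HBv|\ge c|v|$ on each compact subset of $\cH$. The images under $B$ of grids in $\R^r$ then give $d(\cH)=r$.

Conversely, let $E(\cH)=r$. By Theorem~\ref{thm:main}, $d(\cH)=r$. Take $\mu$ and $S$ from Lemma~\ref{lm:limit}, and fix $H_0\in\cH$. By~\eqref{eq:margin}, the restriction of $H_0$ to $S$ has a Lipschitz inverse $\varphi:H_0S\to S$. The image of $\mu$ under $H_0$ gives mass at most $C\delta^r$ to balls of radius $\delta$, so $H_0S$ has positive Lebesgue measure in $\R^r$.

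Extend $\varphi$ to a Lipschitz map on $\R^r$. By the theorems of Rademacher and Lebesgue, it is differentiable at some density point $z$ of $H_0S$. Let $B$ be its derivative there. Every unit vector $v$ is a limit of vectors $(z_k-z)/|z_k-z|$ with $z_k\in H_0S$ and $z_k\to z$. Then $(\varphi(z_k)-\varphi(z))/|z_k-z|\to Bv$. This gives $H_0Bv=v$, so $Bv\ne0$. By~\eqref{eq:margin}, it also gives $|HBv|\ge\kappa_H|Bv|>0$ for every $H\in\cH$.
\end{proof}

For Theorem~\ref{thm:mimo}, we need the stability of the packing exponent.
\begin{lemma}\label{lm:stable}
If $\cK$ is a compact class and $\cK^\varepsilon$ is its open $\varepsilon$-neighborhood, then $d(\cK^\varepsilon)\to d(\cK)$ as $\varepsilon\to0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:mimo}]
Put $m=\max\{n,T\}$ and $k=\min\{n,T\}-n+q$. By Theorem~\ref{thm:main} and Lemma~\ref{lm:stable}, formula~\eqref{eq:mimo} follows from
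\begin{equation}\label{eq:singleton}
d(\cK_{\rm MIMO})=\nu m\max\{k,0\}.
\end{equation}
This is a Euclidean form of the Singleton bound for rank-metric codes~\cite{delsarte}. Let $s_1\ge s_2\ge\cdots$ denote singular values, padded with zeros. By the min-max principle, for $\Delta\in\F^{n\times T}$ the minimum of $|G\Delta|$ over the class is within constant factors of $s_{n-q+1}(\Delta)$. If $k\le0$, this is always zero and $d=0$. Assume now that $k\ge1$.

\emph{Upper bound.} If $T\ge n$, then $\nu mk=r$, and $d\le r$ always holds. Let $T<n$, so that $k=T-(n-q)$. If two codewords agree to within $c\delta$ on their first $k$ columns, their difference is within $c\delta$ of a matrix of rank at most $n-q$. So the first $k$ columns of the codewords of a constellation are $c\delta$-separated, and $d\le\nu nk$.

\emph{Lower bound.} We use a standard fact: $\F^{m\times m}$ contains a lattice of full rank $\nu m^2$ whose nonzero elements have $|\det|\ge1$. Indeed, there is a central division algebra of degree $m$ over $\mathbb Q$, or over $\mathbb Q(i)$ if $\F=\mathbb C$, with local invariants $\pm1/m$ at two finite places and $0$ elsewhere~\cite[Sec.~32]{reiner}. It splits over $\F$. Any order in it is such a lattice, because the determinant is the reduced norm, a nonzero rational or Gaussian integer. Explicit complex examples are the space-time codes of~\cite{elia}.

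For large $R$, at least $cR^{\nu m^2}$ lattice points have norm at most $R$. A nonzero difference $\Delta$ of two of them satisfies
\[
1\le|\det\Delta|\le(2R)^{m-k}s_{m-k+1}(\Delta)^k .
\]
Delete $|n-T|$ rows or columns to obtain $n\times T$ matrices. Each deletion shifts the singular values by at most one index, so the shortened difference $\Delta'$ has
\[
s_{n-q+1}(\Delta')\ge s_{m-k+1}(\Delta)\ge(2R)^{1-m/k}.
\]
After scaling into the unit cube, we have at least $cR^{\nu m^2}$ codewords with minimum distance at least $cR^{-m/k}$. This proves~\eqref{eq:singleton}.

\emph{No model error.} The lower bound on $E(\cK_{\rm MIMO})$ holds because $\cK_{\rm MIMO}\subset\cK_{\rm MIMO}^\varepsilon$. For the upper bound, let $T\le n-q$, let $f$ achieve $e$, and define $\Omega$ as in Section~\ref{sec:converse}. Every difference of codewords is annihilated by some $G$ with orthonormal rows supported on the first $q+T$ antennas. The row spaces of these matrices form a Grassmannian of real dimension $\nu qT=r$. So there is a list of at most $C\sigma^{-r}$ channels such that each pair $(u,v)\in\Omega^2$ has $|H(f(u)-f(v))|\le C\sigma$ for some $H$ on the list.

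For fixed $H$ and $u$, the set of such $v$ has measure at most $C\sigma^{2e/3}$, by Lemma~\ref{lm:exp} with $\ell=\sigma^{2e/3}$. If $|u-v|>1/4$, then one end of the pair lies in $W(H,C\sigma,1/4)$, which has measure at most $C\sigma^{2e}$. The pairs in $\Omega^2$ with $|u-v|>1/4$ have positive measure, so $\sigma^{-r+8e/3}$ is bounded away from zero. Hence $e\le3r/8$.
\end{proof}

\appendix[Proofs of the Lemmas]

\begin{proof}[Proof of Lemma~\ref{lm:margin}]
Suppose that $\Delta=x-x'\ne0$ and $|H\Delta|<\kappa|\Delta|$ for some $H\in\cK$. The matrix $H-H\Delta\Delta^{\mathsf T}/|\Delta|^2$ is within distance $\kappa$ of $H$ and annihilates $\Delta$. This contradicts the hypothesis.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:limit}]
Take nonempty compact sets $\cK_1\subseteq\cK_2\subseteq\cdots\subset\cH$ such that every compact subset of $\cH$ lies in one of them. Fix an integer $m>1/d$ and put $d_m=d-1/m$. Since $d(\cK_m)\ge d$, there are $(\cK_m,\delta)$-constellations $\cC$ with $\#\cC\ge\delta^{-d_m-1/(2m)}$ and $\delta$ arbitrarily small. Their points are $c\delta$-separated.

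Among the dyadic subcubes $Q$ of $[0,1)^N$ of side at least $\delta$, choose one that maximizes
\[
\#(\cC\cap Q)/\operatorname{side}(Q)^{d_m}.
\]
For the unit cube this ratio is at least $\delta^{-d_m-1/(2m)}$. For a cube of side at most $2^m\delta$ it is at most $C2^{mN}\delta^{-d_m}$. So, if $\delta$ is small enough, the chosen cube has side greater than $2^m\delta$.

Rescale this cube to $[0,1)^N$, and let $\mu_m$ be the uniform distribution on the rescaled points of $\cC\cap Q$. By maximality, $\mu_m(Q')\le\operatorname{side}(Q')^{d_m}$ for all dyadic cubes $Q'$ of side at least $2^{-m}$. Let $\mu$ be a weak limit of a subsequence of $(\mu_m)$. An open ball of radius $\lambda\le1$ is covered by at most $3^N$ dyadic cubes of side in $[\lambda,2\lambda)$. Its $\mu$-measure is therefore at most $3^N(2\lambda)^d$.

Let $\cK\subset\cH$ be compact. For some $\kappa>0$, its closed $\kappa$-neighborhood lies in $\cK_m$ for all large $m$. By Lemma~\ref{lm:margin}, inequality~\eqref{eq:margin} holds on the support of $\mu_m$. Every point of the support of $\mu$ is a limit of points of these supports, so~\eqref{eq:margin} holds there too.
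\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:tree}]
Draw the vectors $\xi_w$ independently and uniformly from $[-1,1]^N$. Let $\cK_m$ be the class of matrices with singular values in $[1/m,m]$. Constants in this proof may depend on $m$. For $H\in\cK_m$, the vector $H\xi_w$ has a density on $\R^r$ bounded by $C$.

Fix $j$ and a set $V\subseteq\{0,1\}^j$ with $\#V\le2j$. Let $\mathcal F_V$ be the $\sigma$-field generated by the vectors attached to the prefixes of the words in $V$. We claim that
\begin{equation}\label{eq:cond}
\E[\Phi_j(H)\mid\mathcal F_V]\le Cj^{r+3}.
\end{equation}
Let $b(w)=\max_{v\in V}a(w,v)$, with $b(w)=0$ if $V$ is empty. At the cost of a factor $2$, consider only pairs with $b(w)\le b(w')$, and put $i=\max\{a(w,w'),b(w)\}$. If $i<j$, the vector $\xi_{w|(i+1)}$ is independent of $\mathcal F_V$ and of all other vectors in $x_w-x_{w'}$. Hence
\[
\Pr\big(|H(x_w-x_{w'})|\le j\rho^j\ \big|\ \mathcal F_V\big)\le C(j\rho^{j-i})^r=Cj^r4^{-(j-i)} .
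\]
This bound is trivial if $i=j$. We now distinguish two kinds of pairs.
\begin{itemize}
\item There are at most $2^i4^{j-i}$ pairs with $a(w,w')=i$, each of weight $4^{-i}$. Summed over $i$, they contribute at most $Cj^r\sum_i2^{-i}$.
\item There are at most $(\#V\cdot2^{j-i})^2$ pairs with $a(w,w')<i=b(w)\le b(w')$, each of weight at most $1$. Summed over $i$, they contribute at most $C(\#V)^2j^{r+1}$.
\end{itemize}
This proves~\eqref{eq:cond}.

For $k<j$, expand $\Phi_j(H)^k$ as a sum over $k$-tuples of pairs. Each term is $\mathcal F_V$-measurable, where $V$ consists of the at most $2k$ words that occur in it. So~\eqref{eq:cond} gives $\E\,\Phi_j(H)^{k+1}\le Cj^{r+3}\,\E\,\Phi_j(H)^k$. By Markov's inequality for the $j$th moment,
\[
\Pr\big(\Phi_j(H)>j^{r+4}\big)\le(C/j)^j .
\]
The class $\cK_m$ has a $\rho^j$-net of size at most $C\rho^{-jrN}=C4^{jN}$, and $\sum_j4^{jN}(C/j)^j<\infty$. By the Borel--Cantelli lemma, almost surely, for every $m$ and all large $j$, we have $\Phi_j\le j^{r+4}$ on the whole net. Every compact class lies in some $\cK_m$, which completes the proof.
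\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:exp}]
Let $\psi(u)$ be the mean-squared error of the optimal decoder when $U=u$, so that $\int\psi=D_f(H,\sigma)$. If $|H(f(u)-f(u'))|\le\sigma$, the pointwise minimum of the two output densities has integral at least $2\Pr(\mathcal N(0,1)>1/2)>0.6$. Also, $(\hat u-u)^2+(\hat u-u')^2\ge(u-u')^2/2$ for every $\hat u$. Hence
\[
\psi(u)+\psi(u')\ge0.3\,(u-u')^2 .
\]
The set $W=\{u:\psi(u)>0.15\,\ell^2\}$ therefore has the stated property, and Markov's inequality bounds its measure.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:stable}]
By definition, $d(\cK^\varepsilon)\le d(\cK)$. For the other direction, take a $(\cK,\delta)$-constellation $\cC$ with $\delta$ small, and let $\varepsilon\le\delta/(2\sqrt N)$. Then $\cC$ has minimum distance at least $\delta/2$ on every channel in $\cK^\varepsilon$.

Put $L=1+\max_{H\in\cK}\|H\|$ and $\lambda=\delta/(8L\sqrt N)\le1/2$. Consider the $(\#\cC)^k$ sums $\sum_{i=0}^{k-1}\lambda^ix_i$ with $x_i\in\cC$, which lie in $[0,2)^N$. If two of them first differ at index $i$, their distance on any channel in $\cK^\varepsilon$ is at least
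\[
\lambda^i\Big(\frac\delta2-\frac{L\sqrt N\lambda}{1-\lambda}\Big)\ge\frac{\lambda^{k-1}\delta}{4}.
\]
Letting $k\to\infty$ gives $d(\cK^\varepsilon)\ge\log\#\cC/\log(1/\lambda)$. By the choice of $\delta$ and $\cC$, this lower bound can be made arbitrarily close to $d(\cK)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{root} W.~L. Root and P.~P. Varaiya, ``Capacity of classes of Gaussian channels,'' \emph{SIAM J. Appl. Math.}, vol.~16, 1968.
\bibitem{gunduz} D.~G\"und\"uz and E.~Erkip, ``Joint source-channel codes for MIMO block-fading channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.
\bibitem{bhattad} K.~Bhattad, K.~R. Narayanan, and G.~Caire, ``On the distortion SNR exponent of some layered transmission schemes,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.
\bibitem{mahmood} A.~Mahmood, H.~Viswanathan, and J.~Du, ``Lossy joint source-channel coding over unknown channels,'' arXiv:2606.07933, 2026.
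\bibitem{santhi} N.~Santhi and A.~Vardy, ``Analog codes on graphs,'' arXiv:cs/0608086, 2006.
\bibitem{taher} M.~Taherzadeh and A.~K. Khandani, ``Robust joint source-channel coding for delay-limited applications,'' arXiv:0805.4023, 2008.
\bibitem{mm} M.~A. Maddah-Ali and S.~Mohajer, ``Few-shot channel-agnostic analog coding: A near-optimal scheme,'' arXiv:2401.17419, 2024.
\bibitem{poor} M.~Taherzadeh and H.~V. Poor, ``Limits on the robustness of MIMO joint source-channel codes,'' preprint, 2009.
\bibitem{tavildar} S.~Tavildar and P.~Viswanath, ``Approximately universal codes over slow-fading channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.
\bibitem{elia} P.~Elia, K.~R. Kumar, S.~A. Pawar, P.~V. Kumar, and H.-F. Lu, ``Explicit space-time codes achieving the diversity-multiplexing gain tradeoff,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.
\bibitem{bgs} K.~Bara\'nski, Y.~Gutman, and A.~\'Spiewak, ``Regularity of almost-surely injective projections in Euclidean spaces,'' preprint, 2023.
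\bibitem{ss} P.~Shmerkin and V.~Suomala, ``Spatially independent martingales, intersections, and applications,'' \emph{Mem. Amer. Math. Soc.}, vol.~251, 2018.
\bibitem{adams} J.~F. Adams, ``Vector fields on spheres,'' \emph{Ann. of Math.}, vol.~75, 1962.
\bibitem{furstenberg} H.~Furstenberg, ``Ergodic fractal measures and dimension conservation,'' \emph{Ergodic Theory Dynam. Systems}, vol.~28, 2008.
\bibitem{kmz} T.~Keleti, A.~M\'ath\'e, and O.~Zindulka, ``Hausdorff dimension of metric spaces and Lipschitz maps onto cubes,'' \emph{Int. Math. Res. Not.}, 2014.
\bibitem{zz} J.~Ziv and M.~Zakai, ``Some lower bounds on signal parameter estimation,'' \emph{IEEE Trans. Inf. Theory}, vol.~15, 1969.
\bibitem{kaufman} R.~Kaufman, ``On Hausdorff dimension of projections,'' \emph{Mathematika}, vol.~15, 1968.
\bibitem{osw} T.~Orponen, P.~Shmerkin, and H.~Wang, ``Kaufman and Falconer estimates for radial projections and a continuum version of Beck's theorem,'' \emph{Geom. Funct. Anal.}, vol.~34, 2024.
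\bibitem{delsarte} P.~Delsarte, ``Bilinear forms over a finite field, with applications to coding theory,'' \emph{J. Combin. Theory Ser. A}, vol.~25, 1978.
\bibitem{reiner} I.~Reiner, \emph{Maximal Orders}. Academic Press, 1975.
\end{thebibliography}
\end{document}
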